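\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Calibration without labels: what the distribution of posterior classification probabilities certifies in model-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Kolei and Marbac proposed to validate a model-based clustering by testing whether its posterior classification probabilities have the distribution that the model predicts. This hypothesis does not involve the true labels, and in dimension four it can hold for a clustering that is independent of them. We prove that the situation is reversed when the evidence about the classes is spread over many features. Suppose that $d$ features, independent or locally dependent within each true class, contribute $O(d^{-1/2})$ each to the log-odds. Then the hypothesis forces the probabilities to be calibrated against the unobserved labels, and the worst-case calibration error is $\exp(-\Theta(\sqrt d))$. For discrete features, this error is smoothed at a vanishing bandwidth. The true classes are nonparametric, they overlap, and they may outnumber those of the model. Whether or not the hypothesis holds, the joint distribution of the label and the probabilities can be estimated from $n$ unlabelled probability vectors. For two classes, the minimax rate is $n^{-1/2}s^{\Theta(s)}$ with $s\asymp 2+\ln n/\ln d$. Hence, the root-$n$ rate available with labels is attained without them as soon as $d$ is a power of $n$. The proofs rest on a quantitative form of Borel's theorem on sums of zero-free holomorphic functions.\\
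\textbf{keywords:} Borel's theorem; Calibration; Clustering; Identifiability; Minimax rates; Mixture models.
\end{abstract}

\section{Introduction}

A mixture model used for clustering returns, for each observation $X$, a vector $c(X)$ of probabilities of class membership. Users read these numbers as frequencies: among the observations placed in the first cluster with probability $0.9$, nine out of ten should belong to it. This property is calibration \citep{dawid}. It justifies the misclassification rate reported by the model. It is also a property of the joint distribution of $c(X)$ and the latent label $V$, and $V$ is never observed.

\citet{ekm} proposed an internal substitute. They call a model \emph{weakly well-specified for soft clustering} when $c(X)$ has the same distribution under the model as under the data-generating process, and they build an empirical likelihood test of this hypothesis. The test takes place on a simplex whose dimension does not depend on the number $d$ of features. Their theory concerns its level and its local power. It leaves open what the hypothesis says about $V$. In general it says very little: Example~\ref{ex:four} gives a weakly well-specified Gaussian mixture that reports an arbitrarily small error rate, although its partition is independent of the true one.

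Earlier approaches to evaluating a classifier without labels are of three kinds. The first assumes a parametric form for the distribution of the score within each class. Motivated by the central limit theorem, \citet{bdl} take it to be Gaussian, and prove that their risk estimator is consistent when it is exactly so; see also \citet{bg}. The normal approximation generally has an error of order $d^{-1/2}$, which exceeds the sampling error when $d<n$. The second uses three or more groups of features that are known to be independent given the label. The classes are then identifiable under rank conditions \citep{hz,amr}, and \citet{sl} estimate suitable risks at the root-$n$ rate. This requires the groups and their joint distribution, and does not apply to $c(X)$ alone. The third uses inconsistencies between several predictions. It can refute calibration but cannot establish it \citep{kato}.

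With $c(X)$ alone, the question is one of identifiability for a low-dimensional mixture with nonparametric components. The closest result is due to \citet[Theorem~3.3]{fmr}. From a theorem of \citet{borel}, they deduce that distributions whose characteristic functions are entire and have no complex zero are linearly independent. This statement is qualitative, and it excludes every bounded non-constant variable, hence every model for categorical data. The log-odds of a high-dimensional model have a weaker property: their Laplace transform has no zero in a disc whose radius is of order $\sqrt d$. Identifiability then fails, and the problem is to find out by how much.

This paper solves that problem. Theorem~\ref{thm:null} shows that weak well-specification implies calibration up to an error that is exponentially small in the radius of the disc, and Proposition~\ref{prop:sharp} shows that this order is optimal. For a nondegenerate latent class model with contributions of order $d^{-1/2}$, the error is $\exp(-\Theta(\sqrt d))$. The only assumption on the data is then that they have boundedly many classes, within which the features are independent or have an unknown dependency graph of bounded degree. Theorem~\ref{thm:stable} is a stable version, valid away from the null hypothesis. Theorem~\ref{thm:minimax} deduces the minimax rate for estimating the joint distribution of $(V,c(X))$, and thus the confusion matrix and the calibration error, without labels. In this setting, a large dimension is what makes the distribution of $c(X)$ informative about the labels.

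The main technical step is a version of Borel's theorem on a polydisc, with an error term and sharp rates. Versions on a disc, in the language of normal families, go back to Bloch and to \citet{cartan}. We use Borel's device of removing one term at a time by division and differentiation. We also use a growth estimate for exponential polynomials in the spirit of \citet{vpt}. The statistical lower bound relies on moment matching, as in \citet{wy}.

Section~\ref{sec:setup} defines the calibration error and the class of distributions under study. Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:use} discusses their use after a model has been fitted, and Section~\ref{sec:concl} concludes. The proofs are in the two appendices.

\paragraph{Notations.}
A star marks quantities attached to the true distribution. For $z,w\in\C^m$, we write $|z|=\max_j|z_j|$ and $z\cdot w=\sum_jz_jw_j$. For a function $u$ holomorphic on a neighbourhood of $\{|z|\le r\}$, we put $\|u\|_r=\sup_{|z|\le r}|u(z)|$. The homogeneous part of degree $j$ of its Taylor series is $u^{(j)}$, so Cauchy's inequality reads $r^j\|u^{(j)}\|_1\le\|u\|_r$. For a signed measure, $\|\cdot\|_{\TV}$ is the total mass of its variation. We write $\N_\tau$ for $\N(0,\tau^2I_m)$, with $\N_0$ the point mass at $0$. The letter $C$ denotes a constant larger than one that may change from line to line. Unless stated otherwise, it depends only on the quantities $a,m,K,K^\star$ introduced below.

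\section{Calibration of the conditional probabilities of classification}\label{sec:setup}

\subsection{Conditional probabilities and log-odds}

Fix a working model with density $\sum_{k=1}^K\pi_kf_k$, where $K\ge2$ and $\pi_k>0$. It may be parametric or not, and its parameter value is arbitrary. In particular, it may be the pseudo-true value considered by \citet{ekm}. We assume that the $f_k$ are positive on a common set, which carries both the model and the true distribution of $X$. The classification probabilities and the log-odds are
$$
c_k(X)=\frac{\pi_kf_k(X)}{\sum_{l}\pi_lf_l(X)},\qquad W=\Bigl(\ln\frac{c_k(X)}{c_K(X)}\Bigr)_{k\le m}\in\R^m,\qquad m=K-1 .
$$
The vectors $W$ and $c(X)$ determine each other. We also write $c_k(w)=e^{w_k}/\sum_le^{w_l}$, with $w_K=0$.

A \emph{labelled mixture} is a family $\nu=(\nu_k)$ of measures $\nu_k=\pi_kP_k$ on $\R^m$, where the $\pi_k$ are proportions and the \emph{class laws} $P_k$ are probability distributions. It is the joint distribution of a label and a vector. The working model gives such a joint distribution $\nu$ to its label and $W$. The true label $V\in\{1,\dots,K^\star\}$ and the same vector $W$ have a joint distribution $\nu^\star=(\pi_l^\star P_l^\star)_{l\le K^\star}$. Only the sum $\sum_l\nu_l^\star$ is observable.

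\subsection{On the gap between weak well-specification and calibration}

\begin{definition}[\citealp{ekm}]
The model is weakly well-specified for soft clustering if $\sum_k\nu_k=\sum_l\nu_l^\star$.
\end{definition}

To compare the labels, let $\sigma:\{1,\dots,K^\star\}\to\{1,\dots,K\}$ assign each true class to a cluster. For a bandwidth $\tau\ge0$, put
$$
D^\sigma_\tau(\nu,\nu^\star)=\sum_{k=1}^K\Bigl\|\Bigl(\nu_k-\sum_{l:\,\sigma(l)=k}\nu_l^\star\Bigr)*\N_\tau\Bigr\|_{\TV}.
$$
Let $Z\sim\N_1$ be independent of the data. For any assignment rule based on $W+\tau Z$, this quantity bounds the $\ell^1$ distance between the true confusion matrix and the one reported by the model. For $\tau=0$, this includes the maximum a posteriori (MAP) rule.

\begin{definition}
The calibration error at bandwidth $\tau$ is
$$
\CE^\sigma_\tau=\sum_{k=1}^K\ \sup_{|\varphi|\le1}\E^\star\bigl[(\one_{\{\sigma(V)=k\}}-c_k(X))\,\varphi(W+\tau Z)\bigr].
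$$
\end{definition}

For $\tau=0$, this is the expected calibration error $\sum_k\E^\star|\mathbb P^\star(\sigma(V)=k\mid c(X))-c_k(X)|$. For $\tau>0$, it is the analogue on the log-odds scale of the kernel-smoothed error of \citet{bn}. Since $\nu_k(dw)=c_k(w)\sum_l\nu_l(dw)$, weak well-specification implies
\begin{equation}\label{eq:CE}
\CE_\tau^\sigma=D_\tau^\sigma(\nu,\nu^\star).
\end{equation}
It does not imply that this quantity is small.

\begin{example}\label{ex:four}
Let $v>1$. In $\R^4$, take as working model and as true distribution, respectively,
$$
\tfrac12\N(0,\mathrm{diag}(v,v,1,1))+\tfrac12\N(0,\mathrm{diag}(1,1,v,v))\qquad\text{and}\qquad\tfrac v{v+1}\N(0,vI_4)+\tfrac1{v+1}\N(0,I_4).
$$
Then $W=(1-1/v)T$ with $T=(X_1^2+X_2^2-X_3^2-X_4^2)/2$. In each of the four classes, $T$ is a difference of independent exponential variables. Adding the densities shows that $T$ has density $(e^{-|t|/v}+e^{-|t|})/(2v+2)$ under both mixtures. Hence the model is weakly well-specified, and it reports the error rate $1/(v+1)$. However, $T$ is symmetric in each true class. The MAP assignment is therefore independent of $V$, and its error rate is $1/2$.
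\end{example}

\subsection{Evidence spread over many features}

In Example~\ref{ex:four}, a single feature can dominate the log-odds. The following condition excludes this. It is a form of the cumulant condition of Statulevi\v cius \citep{ss}.

\begin{definition}\label{def:diffuse}
Let $a\ge1$ and $0<b\le1/4$. A distribution $P$ on $\R^m$ with mean $\mu$ is \emph{$(a,b)$-diffuse} if $\int e^{z\cdot w}P(dw)=e^{\Lambda(z)}$ on a neighbourhood of $\{|z|\le1/b\}$, where $\Lambda$ is holomorphic and
$$
|\Lambda(z)-z\cdot\mu|\le a|z|^2\qquad\text{for }|z|\le1/b .
$$
It is \emph{$(a,b)$-smooth} if its characteristic function satisfies the Cram\'er-type condition $\int_{|t|\ge b^{-1/2}}|\widehat P(t)|\,dt\le ae^{-1/(ab)}$.
\end{definition}

The number $b$ plays the role of the largest contribution of one feature. Recall that a graph on $\{1,\dots,d\}$ is a dependency graph for $\xi_1,\dots,\xi_d$ if any two disjoint subfamilies with no edge between them are independent.

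\begin{proposition}\label{prop:ex}
Let $P$ be the distribution of $w_0+d^{-1/2}\sum_{j=1}^d\xi_j$, with $w_0\in\R^m$ fixed. Let $B\ge1$, and let $d$ be large in terms of $B$, $m$ and the number $J$ below.
\begin{enumerate}
\item[(i)] If the $\xi_j$ are independent and $\E\exp(\|\xi_j-\E\xi_j\|_{\ell^1}/B)\le2$, then $P$ is $(a,b)$-diffuse with $a=2B^2$ and $b=2B/\sqrt d$.
\item[(ii)] If $\|\xi_j\|_{\ell^1}\le B$ and the $\xi_j$ have a dependency graph with degrees at most $J$, then $P$ is $(a,b)$-diffuse with $a=32e^2(J+1)^2B^2$ and $b=8e(J+1)B/\sqrt d$.
\item[(iii)] In case (i), suppose that there are at least $d/B$ disjoint groups of indices whose sums $\zeta=\sum\xi_j$ satisfy $|\E e^{it\cdot\zeta}|\le B|t|^{-1/B}$. Then $P$ is also $(a,b)$-smooth, for some $a$ depending only on $B$ and $m$.
\end{enumerate}
\end{proposition}

The log-odds are sums over the features whenever the $f_k$ are product densities. The scaling $d^{-1/2}$ keeps the overlap between clusters fixed as $d$ grows. It is also the scaling of the Gaussian experiment in which \citet{ekm} vary the dimension.

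\section{Guarantees obtained from the distribution of the posterior probabilities}\label{sec:theory}

\subsection{Controlling the calibration error under the null hypothesis}

We need three conditions. The first is the structural one just described. The second asks that the working model be nondegenerate. The third fixes the bandwidth.

\begin{assumptions}\label{ass}
The labelled mixtures $\nu$ and $\nu^\star$ have $K$ and $K^\star$ classes, and the following holds.
\begin{enumerate}
\item\label{ass:diffuse} All class laws of $\nu$ and $\nu^\star$ are $(a,b)$-diffuse.
\item\label{ass:nondeg} The class laws of $\nu$ have means $\mu_k$ with $|\mu_k|\le a$ and $|\mu_k-\mu_{k'}|\ge1/a$ for $k\ne k'$. Their covariance matrices have all eigenvalues at least $1/a$.
\item\label{ass:tau} Either $\tau=\sqrt b$, or $\tau=0$ and all class laws of $\nu$ and $\nu^\star$ are $(a,b)$-smooth.
\end{enumerate}
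\end{assumptions}

Let $\mu_l^\star$ be the mean of $P_l^\star$. We call $\sigma$ a \emph{matching} if $\sigma(l)=k$ whenever $|\mu_l^\star-\mu_k|<1/(2a)$. For instance, sending each true class to the nearest mean defines a matching.

\begin{remark}
The following points delimit the scope of these conditions.
\begin{itemize}
\item Assumption~\ref{ass}-\ref{ass:nondeg} concerns the working model only, so it can be checked. It allows heavily overlapping clusters. The true classes may have arbitrarily small proportions, equal means or singular covariance matrices.
\item Assumption~\ref{ass}-\ref{ass:tau} cannot be dropped in this generality. Let $\nu_1,\nu_2$ be $\frac12\N(\pm2,4)$. Define $\nu^\star$ by adding $\frac1{20}e^{-w^2}\cos(Tw)$ to the density of $\nu_1$ and subtracting it from that of $\nu_2$. On $|z|\le T/10$, the Laplace transform of this term has modulus at most $e^{-T^2/5}$, while those of the $\nu_k$ have modulus at least $\frac12e^{-T/5-T^2/50}$. So the class laws are diffuse with $b=10/T$ and bounded $a$ as $T\to\infty$. The sum of the two measures is unchanged, but $D_0^\sigma$ does not tend to zero.
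\end{itemize}
\end{remark}

\begin{theorem}\label{thm:null}
Suppose that the model is weakly well-specified for soft clustering, and that Assumptions~\ref{ass}-\ref{ass:diffuse} and \ref{ass}-\ref{ass:nondeg} hold. Let $\sigma$ be any matching.
\begin{enumerate}
\item[(i)] For every $k$ and every monomial $\Phi(c)=\prod_lc_l^{p_l}$ of degree $p\ge0$,
$$
\bigl|\E^\star[(\one_{\{\sigma(V)=k\}}-c_k(X))\,\Phi(c(X))]\bigr|\le C\,2^p\exp\Bigl(-\frac1{Cb}\Bigr).
$$
\item[(ii)] If Assumption~\ref{ass}-\ref{ass:tau} also holds, then
$$
\CE^\sigma_\tau=D_\tau^\sigma(\nu,\nu^\star)\le C\exp\Bigl(-\frac1{Cb}\Bigr).
$$
\end{enumerate}
\end{theorem}

Part (i) involves no smoothing. It covers the proportions, the soft confusion matrix and the Brier score. With $p=0$, it shows that every cluster whose proportion exceeds the bound receives at least one true class.

\begin{proof}[Sketch of Proof of Theorem~\ref{thm:null}]
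In terms of Laplace transforms, the hypothesis is an identity $\sum_l\alpha_le^{\Lambda_l}=0$ on a polydisc of radius $1/b$. The coefficients are negative for the model and positive for the true classes. A pigeonhole argument gives a radius of order $1/b$ at which any two exponents are either close or much farther apart. Collecting close exponents turns the identity into $\sum_Ih_Ie^{\Lambda_I}=0$. Up to a small truncation error, the amplitudes $h_I$ grow much more slowly than the ratios of the exponentials. We show that terms of this kind cannot cancel, so every amplitude is exponentially small. Fourier inversion turns this into a bound in total variation. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

Combining Theorem~\ref{thm:null} with Proposition~\ref{prop:ex}(ii) gives a statement in which nothing quantitative is assumed about the distributions of the features in the true classes.

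\begin{corollary}\label{cor:lcm}
Let the working model have components $f_k(x)=\prod_{j=1}^df_{kj}(x_j)$ with $\sum_k|\ln(f_{kj}/f_{Kj})|\le B/\sqrt d$, and let it satisfy Assumption~\ref{ass}-\ref{ass:nondeg}. Let the true distribution be any mixture of $K^\star$ classes, in each of which the features have a dependency graph with degrees at most $J$. If the model is weakly well-specified, then the nearest-mean matching satisfies
$$
\CE_\tau^\sigma\le C\exp(-\sqrt d/C)\qquad\text{for all }\tau\ge Cd^{-1/4},
$$
where $C$ depends only on $a,B,J,K,K^\star$.
\end{corollary}

The graphs are unknown and may differ between classes. The case $J=0$ is the nonparametric mixture of product distributions. The exponent $\sqrt d$ is optimal already in that case.

\begin{proposition}\label{prop:sharp}
Let $d$ be a large perfect square. In each of the following cases, there is a weakly well-specified model with $K=K^\star=2$ that satisfies Assumptions~\ref{ass} with an absolute constant $a$ and $b\asymp d^{-1/2}$, and for which $\CE_\tau^\sigma\ge33^{-\sqrt d}$ for every $\sigma$.
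\begin{enumerate}
\item[(i)] Both mixtures have $d$ conditionally independent binary features, the conditions of Corollary~\ref{cor:lcm} hold, and $\tau=\sqrt b$.
\item[(ii)] The model is Gaussian, the true mixture has $d$ conditionally independent continuous features, and $\tau=0$.
\end{enumerate}
\end{proposition}

In Example~\ref{ex:four} and Proposition~\ref{prop:sharp}, the parameter of the working model is chosen freely. We do not claim that it minimizes a fitting criterion.

\subsection{Departures from the null hypothesis}

A fitted model is rarely exactly weakly well-specified. We measure the discrepancy between the observable distributions by
$$
\varepsilon(\nu,\nu^\star)=\|F_\nu-F_{\nu^\star}\|_1,\qquad\text{where}\quad F_\nu(z)=\sum_k\int e^{z\cdot w}\,\nu_k(dw).
$$
This compares moments of the odds $c_k/c_K$ whose complex exponents have modulus at most one. From here on, $W$ need not be a vector of log-odds, and $m$ and $K$ may be unrelated.

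\begin{theorem}\label{thm:stable}
Let $\nu$ and $\nu^\star$ be any labelled mixtures satisfying Assumptions~\ref{ass}. For every matching $\sigma$ and every integer $s\ge2$,
$$
D_\tau^\sigma(\nu,\nu^\star)\le s^{Cs}\bigl(\varepsilon(\nu,\nu^\star)+b^s\bigr).
$$
\end{theorem}

For fixed $s$, the unobservable distance is thus at most a constant multiple of the observable one, up to a remainder of order $d^{-s/2}$.

\subsection{The cost of not observing the labels}

Let $\mathcal P$ be the set of labelled mixtures with $K$ classes on $\R^m$ that satisfy the conditions imposed on $\nu$ in Assumptions~\ref{ass}. We now regard the true joint distribution as an unknown element $\nu$ of $\mathcal P$, and we observe $W_1,\dots,W_n$ drawn independently from $\sum_k\nu_k$. Define
$$
\mathcal R_n=\inf_{\widehat\nu}\ \sup_{\nu\in\mathcal P}\ \E\min_\sigma D^\sigma_\tau(\nu,\widehat\nu),\qquad s_n=2+\Bigl\lfloor\frac{\ln n}{\ln(1/b)}\Bigr\rfloor ,
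$$
where $\widehat\nu$ ranges over estimators based on $W_1,\dots,W_n$ and $\sigma$ over permutations. Let $\widehat F_n(z)=n^{-1}\sum_ie^{z\cdot W_i}$.

\begin{theorem}\label{thm:minimax}
For all $n$, we have $\mathcal R_n\le s_n^{Cs_n}/\sqrt n$. This bound is attained by minimizing $\|\widehat F_n-F_\nu\|_1$ over $\mathcal P$, up to a tolerance $n^{-1/2}$. Conversely, there is an absolute constant $a_0$ such that, if $K=2$, $m=1$, $a\ge a_0$, $b\le1/a_0$ and $s_n\le1/b$, then
$$
\mathcal R_n\ge\frac{s_n^{\,s_n/C}}{C\sqrt n}.
$$
The lower bound holds already for the estimation of the proportions.
\end{theorem}

Take $b\asymp d^{-1/2}$. If $d\ge n^\omega$ for a fixed $\omega>0$, however small, then $s_n$ is bounded and the rate is $n^{-1/2}$. Observing the labels could not improve this order. In the range covered by the lower bound, the rate $n^{-1/2}$ is lost as soon as $\ln d=o(\ln n)$. When $\tau=0$, the MAP confusion matrix and the expected calibration error are Lipschitz functions of the labelled mixture for $D_0^\sigma$. Up to the naming of the classes, they inherit the upper bound.

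\section{Use with a fitted model}\label{sec:use}

Failing to reject a hypothesis does not by itself validate a model. Theorem~\ref{thm:stable} gives an upper confidence bound, which does. Let $\nu$ come from the working model, let $W_1,\dots,W_n$ be drawn from the true distribution, and put $\widehat\varepsilon_n=\|\widehat F_n-F_\nu\|_1$.

\begin{corollary}\label{cor:cert}
Suppose that Assumptions~\ref{ass} hold and that $|\mu_l^\star|\le a$ for all $l$. With probability at least $1-\alpha$, every matching satisfies
$$
D^\sigma_\tau(\nu,\nu^\star)\le s_n^{Cs_n}\bigl(\widehat\varepsilon_n+(\alpha n)^{-1/2}\bigr).
$$
If the model is weakly well-specified, then $\widehat\varepsilon_n\le C(\alpha n)^{-1/2}$ on the same event.
\end{corollary}

If the model is fitted on an independent sample and satisfies the assumptions, the corollary applies conditionally on that sample. The fit need not be consistent. In particular, it does not need the supremum-norm rate that the test of \citet{ekm} requires, and that they report as unavailable for nonparametric mixtures. The constants given by our proof are very large, so the corollary should be read as a statement about rates.

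\section{Conclusion}\label{sec:concl}

When no small group of features dominates the log-odds, the distribution of the posterior classification probabilities determines their joint distribution with the latent label, up to an exponentially small error of optimal order. A check that never sees a label can therefore certify calibration, and external validation criteria can be estimated from internal information.

Calibration does not mean that $c(X)$ is the true posterior given all of $X$, since the model may ignore informative features. Several other questions remain open. Without the smoothness condition, hard assignments are covered only after the log-odds have been perturbed by a noise of size $\sqrt b$. We do not know whether this can be avoided for independent discrete features. Our lower bounds are for two classes. Finally, we have not studied the best dependence of the constants on $a$, $K$ and $K^\star$, or the computation of the minimum distance estimator.

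\appendix

\section{Proof of the main results}\label{app:main}

The upper bounds use three lemmas, whose proofs are in Appendix~\ref{app:tech}. Lemma~\ref{lem:growth} bounds the growth of an exponential polynomial, uniformly in its coefficients.

\begin{lemma}\label{lem:growth}
For each $q\ge1$ there is $C_1=C_1(q)\ge1$ with the following property. Let $h=\sum_{l=1}^q\alpha_le^{T_l}$, where $\alpha_l\in\C$ and the $T_l$ are polynomials on $\C^m$ of degree at most $s$, $s\ge1$, with $T_l(0)=0$. Then, for $0<\rho\le r$,
$$
\|h\|_r\le\exp\Bigl\{C_1\Bigl(s\ln\frac{2r}\rho+\max_l\|T_l\|_{C_1r}\Bigr)\Bigr\}\,\|h\|_\rho .
$$
\end{lemma}

Lemma~\ref{lem:borel} is the quantitative form of Borel's theorem. It says that well-separated exponentials with slowly growing amplitudes cannot cancel.

\begin{lemma}\label{lem:borel}
For each $q\ge1$ and all $A\ge A(q)$, the following holds. Let $L\ge1$, and let $h_1,\dots,h_q,\lambda_1,\dots,\lambda_q$ be holomorphic on $\{z\in\C:|z|\le A\}$, with $\lambda_1\equiv0$ and $\lambda_k(0)=0$. Suppose that
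\begin{enumerate}
\item[(a)] $\|u\|_A\le e^L\|u\|_1$ whenever $u$ is one of the $h_k$ or one of the differences $\lambda_k-\lambda_l$;
\item[(b)] $\|\lambda_k-\lambda_l\|_1\ge AL$ for $k\ne l$.
\end{enumerate}
Then $\|\sum_kh_ke^{\lambda_k}\|_r\ge(r/2)^{AL}\|h_1\|_1$ for all $0<r\le1$.
\end{lemma}

Lemma~\ref{lem:line} reduces several variables to one. We write $\mathbb T$ for the unit circle.

\begin{lemma}\label{lem:line}
Let $\kappa=2^{mq+1}$, and let $u_1,\dots,u_q$ be holomorphic on $\{z\in\C^m:|z|\le\kappa\rho\}$. There is $v\in\mathbb T^m$ such that $\sup_{|\zeta|\le1}|u_i(\kappa\rho\zeta v)|\ge\frac12\|u_i\|_\rho$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:null} and \ref{thm:stable}]
Put $R=1/b$, $Q=K+K^\star$ and $\varepsilon=\varepsilon(\nu,\nu^\star)$. Index the $Q$ classes of both mixtures by a single letter $l$, with laws $P_l$, means $\mu_l$ and exponents $\Lambda_l$ as in Definition~\ref{def:diffuse}. The classes of $\nu$ are called \emph{reference classes}, and the letter $k$ is reserved for them. Let $\alpha_l$ be the proportion of class $l$, with a minus sign if it is a reference class. Then
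$$
f:=F_{\nu^\star}-F_\nu=\sum_l\alpha_le^{\Lambda_l},\qquad\sum_l|\alpha_l|=2,\qquad f(0)=0,\qquad\|f\|_1=\varepsilon .
$$
Cauchy's inequality at radius $R$ gives
\begin{equation}\label{eq:cum}
\|\Lambda_l^{(j)}\|_1\le ab^{j-2}\qquad(j\ge2).
\end{equation}

We first fix the constants. Take $C_1=C_1(Q)$ from Lemma~\ref{lem:growth}, $A=\max_{q\le Q}A(q)$ from Lemma~\ref{lem:borel}, and $\kappa=2^{mQ^2+1}$. Put
$$
C_2=C_1(2\ln(2A\kappa)+1),\quad\Gamma=2C_1A\kappa+2A(C_2+1),\quad\delta=\frac1{16aC_1^3},\quad\gamma=\frac1{64a^2C_1^4}.
$$
Let $s_0$ be an integer that is large in terms of all these numbers. Until Step~7, $s$ is an integer with $s_0\le s\le R/s_0$. In particular, $R\ge s_0^2$ is large.

\medskip\noindent\emph{Step 1: grouping the classes.}
For $0\le i\le Q^2$, let $L_i=\Gamma^is$ and $\rho_i=\Gamma^{2Q^2-i}s/\delta$. Then $\rho_i\le R/2$. The set of pairs $\{l,l'\}$ with $\|\Lambda_l-\Lambda_{l'}\|_{\rho_i}\le L_i$ increases with $i$. There are fewer than $Q^2$ pairs, so this set is the same for some $i$ and $i+1$. Put $L=L_i$ and $\rho=\rho_{i+1}$. Then
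$$
s\le L\le\delta\rho,\qquad\rho\le Cs,\qquad\Gamma\rho\le R/2,
$$
and every pair satisfies
\begin{equation}\label{eq:gap}
\text{either}\quad\|\Lambda_l-\Lambda_{l'}\|_{\Gamma\rho}\le L\qquad\text{or}\quad\|\Lambda_l-\Lambda_{l'}\|_\rho>\Gamma L .
\end{equation}
Since $\Gamma\ge2$, the first alternative is an equivalence relation. Its classes are called \emph{blocks}.

If $l$ and $l'$ are in the same block, Cauchy's inequality shows that $\psi=\Lambda_l-\Lambda_{l'}$ satisfies
\begin{equation}\label{eq:close}
|\mu_l-\mu_{l'}|\le\|\psi^{(1)}\|_1\le\delta,\qquad\|\psi^{(2)}\|_1\le\delta .
\end{equation}
As $\delta<1/(2a)$, a block contains at most one reference class. Let $I_k$ be the block of the reference class $k$. Any matching sends the other members of $I_k$ to $k$. The remaining blocks are called \emph{free}. Their coefficients $\alpha_l$ are nonnegative.

\medskip\noindent\emph{Step 2: amplitudes.}
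For each block $I$, let $\Lambda_I$ be the exponent of one of its members, with $\Lambda_{I_k}=\Lambda_k$. For $l\in I$ put $\psi_l=\Lambda_l-\Lambda_I$, and let $h_I=\sum_{l\in I}\alpha_le^{\psi_l}$. Thus $f=\sum_Ih_Ie^{\Lambda_I}$. Let $T_l$ be the Taylor polynomial of $\psi_l$ of degree $s+1$. Define
$$
\bar h_{I_k}=\sum_{l\in I_k}\alpha_le^{T_l},\qquad\bar h_I=h_I\ \text{ for free blocks},\qquad\bar f=\sum_I\bar h_Ie^{\Lambda_I}.
$$
We abbreviate $h_{I_k}$ and $\bar h_{I_k}$ to $h_k$ and $\bar h_k$. By \eqref{eq:gap} and Cauchy's inequality, $\|T_l\|_{\Gamma\rho/2}\le\sum_{j\ge1}2^{-j}L=L$. By \eqref{eq:cum} and \eqref{eq:close}, for $r\le R/2$,
\begin{equation}\label{eq:E}
E(r):=\max_l\max(\|\psi_l\|_r,\|T_l\|_r)\le r+\delta r^2+4abr^3,\qquad\|\psi_l-T_l\|_r\le4ar^2(br)^s .
\end{equation}
Therefore
\begin{equation}\label{eq:trunc}
\|h_k-\bar h_k\|_r\le8ar^2(br)^se^{E(r)}\quad(r\le R/2),\qquad\text{and}\qquad E(\rho)\le L .
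\end{equation}

We claim that
\begin{equation}\label{eq:doubling}
\|u\|_{A\kappa\rho}\le e^{C_2L}\|u\|_\rho
\end{equation}
when $u$ is any $\bar h_I$, or any difference $\Lambda_I-\Lambda_{I'}$ with $I\ne I'$. For $u=\bar h_k$, this follows from Lemma~\ref{lem:growth}, because $s+1\le2L$ and $C_1A\kappa\rho\le\Gamma\rho/2$. For a free block, nonnegativity of the coefficients gives $\|h_I\|_{\Gamma\rho}\le e^Lh_I(0)$. For $u=\Lambda_I-\Lambda_{I'}$, we have $|u(z)-u^{(1)}(z)|\le2a|z|^2$ and $\|u^{(1)}\|_\rho\le\|u\|_\rho$, so
$$
\|u\|_{A\kappa\rho}\le A\kappa\|u\|_\rho+2a(A\kappa\rho)^2 .
$$
Here $\|u\|_\rho\ge1$ by \eqref{eq:gap}, and $\rho\le CL$. Since $L\ge s_0$ is large, \eqref{eq:doubling} follows.

\medskip\noindent\emph{Step 3: the blocks cannot cancel.}
Apply Lemma~\ref{lem:line} to the functions in \eqref{eq:doubling}, of which there are at most $Q^2$. Consider their restrictions $\zeta\mapsto u(\kappa\rho\zeta v)$, and put $L'=(C_2+1)L$. By \eqref{eq:doubling}, the restrictions satisfy condition (a) of Lemma~\ref{lem:borel} with $L'$ in place of $L$. By \eqref{eq:gap}, they satisfy (b), since $\Gamma L/2\ge AL'$. Fix $k$, and apply that lemma with amplitudes $\bar h_I$ and exponents $\Lambda_I-\Lambda_k$, listing the block $I_k$ first. For $0<r\le\rho$, we obtain
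\begin{equation}\label{eq:key}
\|\bar h_k\|_\rho\le2\Bigl(\frac{2\kappa\rho}r\Bigr)^{AL'}\|e^{-\Lambda_k}\bar f\|_r ,\qquad\text{where}\quad e^{-\Lambda_k}\bar f=e^{-\Lambda_k}f+\sum_{k'}(\bar h_{k'}-h_{k'})e^{\Lambda_{k'}-\Lambda_k}.
\end{equation}
The last sum runs over reference classes only, because free blocks were not truncated.

\medskip\noindent\emph{Step 4: two bounds on the amplitudes.}
Put $\eta=\max_k\|\bar h_k\|_\rho+(sb)^s$. The reference classes have bounded means, so $\|\Lambda_k\|_1\le C$. Take $r=1$ in \eqref{eq:key} and \eqref{eq:trunc}. Since $\rho\le Cs$ and $L'\le Cs$, we get
\begin{equation}\label{eq:eta1}
\eta\le s^{Cs}(\varepsilon+b^s).
\end{equation}

Under the hypotheses of Theorem~\ref{thm:null} we can do better. There, $W$ is the vector of log-odds of $\nu$, so $\nu_k(dw)=e^{w_k}\nu_K(dw)$ for $k<K$. Let $e_k$ be the $k$th basis vector. Taking Laplace transforms gives $\Lambda_k(z)=\Lambda_K(z+e_k)-\Lambda_K(e_k)$ for $|z|\le R/2$. By Cauchy's estimates, the second derivatives of $\Lambda_K$ are bounded by $C$ on $\{|z|\le3R/4\}$. Hence
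$$
|\Lambda_k(z)-\Lambda_K(z)|=|\Lambda_K(z+e_k)-\Lambda_K(z)-\Lambda_K(e_k)+\Lambda_K(0)|\le C|z|\qquad(|z|\le R/2).
$$
Moreover, $f\equiv0$ by weak well-specification. Taking $r=\rho$ in \eqref{eq:key} and \eqref{eq:trunc} now gives $\|\bar h_k\|_\rho\le C^se^{C\rho}\rho^2(b\rho)^se^L$. Thus, in this case,
\begin{equation}\label{eq:eta2}
\eta\le(Csb)^s .
\end{equation}

\medskip\noindent\emph{Step 5: larger radii.}
We show that
\begin{equation}\label{eq:far}
\|h_k\|_r\le C\eta\exp\Bigl(Cr+\frac{r^2}{8a}\Bigr)\qquad(0\le r\le\gamma R).
\end{equation}
For such $r$, \eqref{eq:E} and the choice of $\delta$ and $\gamma$ give $E(r)\le C_1E(C_1r)\le Cr+r^2/(8a)$. The bound holds for $h_k-\bar h_k$ by \eqref{eq:trunc}, since $(br)^s\le(sb)^se^r$. For $\bar h_k$, it is immediate if $r\le\rho$. If $r>\rho$, it follows from Lemma~\ref{lem:growth}, since $(s+1)\ln(2r/\rho)\le4r$. This proves \eqref{eq:far}.

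Since $f(0)=0$, the total proportion of the classes in free blocks is
\begin{equation}\label{eq:free}
\sum_{I\text{ free}}h_I(0)=-\sum_kh_k(0)\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 6: Fourier inversion.}
Fix $k$ and let $\Delta=\sum_{l\in I_k}\alpha_lP_l$. Its Laplace transform is $H=h_ke^{\Lambda_k}$. Let $z=it+y$, with $t\in\R^m$, $|t|\le\gamma R/2$, $y\in\C^m$ and $|y|\le1$. By \eqref{eq:cum}, the terms of degree at least three in $\Lambda_k(z)$ contribute at most $2ab|z|^3\le|z|^2/(32a)$. Assumption~\ref{ass}-\ref{ass:nondeg} then gives
$$
\operatorname{Re}\Lambda_k(z)\le C(1+|t|)-\frac{|t|^2}{2a}+\frac{|z|^2}{32a}.
$$
Together with \eqref{eq:far}, this yields $|H(it+y)|\le C\eta e^{-|t|^2/(4a)}$. By Cauchy's estimates in $y$, the derivatives of $t\mapsto H(it)$ of order at most $m+1$ satisfy the same bound.

Fix a smooth function $\chi:\R^m\to[0,1]$, equal to $1$ on $\{|t|\le1/4\}$ and supported in $\{|t|\le1/2\}$. Let $\Delta^\circ$ be the signed measure with Fourier transform $\chi(t/(\gamma R))H(it)$. Integration by parts bounds its density by $C\eta(1+|w|)^{-m-1}$. Hence
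\begin{equation}\label{eq:low}
\|\Delta^\circ\|_{\TV}\le C\eta .
\end{equation}
The Fourier transform of $\Delta-\Delta^\circ$ vanishes for $|t|\le\gamma R/4$, and its modulus is at most $\sum_l|\alpha_l||\widehat P_l(t)|\le2$. By \eqref{eq:close}, the classes in $I_k$ have bounded means, so $\int e^{|w|}P_l(dw)\le C$ for $l\in I_k$. Therefore
\begin{equation}\label{eq:tail}
(|\Delta|*\N_{\tau'})(\{|w|>R\})\le Ce^{-R}\qquad(0\le\tau'\le1).
\end{equation}

Under Assumption~\ref{ass}-\ref{ass:tau}, the Fourier transform of $(\Delta-\Delta^\circ)*\N_\tau$ has $L^1$ norm at most $Ce^{-R/C}$. If $\tau=\sqrt b$, this norm is at most $2\int_{|t|\ge\gamma R/4}e^{-|t|^2/(2R)}dt$. If $\tau=0$, the bound follows from smoothness, since $\gamma R/4\ge R^{1/2}$. So $(\Delta-\Delta^\circ)*\N_\tau$ has a density bounded by $Ce^{-R/C}$. We use this and \eqref{eq:low} on the cube $\{|w|\le R\}$, and \eqref{eq:tail} outside it. This gives $\|\Delta*\N_\tau\|_{\TV}\le C\eta+Ce^{-R/C}$. Summing over $k$ and adding \eqref{eq:free}, we obtain, for every matching,
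\begin{equation}\label{eq:final}
D^\sigma_\tau(\nu,\nu^\star)\le C\eta+Ce^{-R/C}.
\end{equation}

For Theorem~\ref{thm:null}(i), we do not use Assumption~\ref{ass}-\ref{ass:tau}. Let $\varphi(w)=\Phi(c(w))$. If $|\operatorname{Im}w|\le1$, then $|\sum_je^{w_j}|\ge\cos(1)\sum_je^{\operatorname{Re}w_j}$. So $\varphi$ is holomorphic there and bounded by $2^p$. Let $\phi_m$ be the density of $\N_1$, and put $\varphi_u(w)=\varphi(w)\phi_m(w-u)$, so that $\varphi=\int\varphi_u\,du$. Shifting the contour bounds the Fourier transform of $\varphi_u$ by $C2^pe^{-|t|}$. By Parseval's identity, $|\int\varphi_u\,d(\Delta-\Delta^\circ)|\le C2^pe^{-R/C}$. We integrate this over $|u|\le R$ and use \eqref{eq:low}. For $|u|>R$, we use \eqref{eq:tail} with $\tau'=1$. This gives $|\int\varphi\,d\Delta|\le C2^p(\eta+e^{-R/C})$. Under weak well-specification, $\int\varphi\,d\nu_k=\E^\star[c_k(X)\Phi(c(X))]$. With \eqref{eq:free}, we conclude that
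\begin{equation}\label{eq:final2}
\bigl|\E^\star[(\one_{\{\sigma(V)=k\}}-c_k(X))\Phi(c(X))]\bigr|\le C2^p(\eta+e^{-R/C}).
\end{equation}

\medskip\noindent\emph{Step 7: choice of $s$.}
For Theorem~\ref{thm:null}, take $s=\lfloor R/C'\rfloor$, where the constant $C'\ge s_0$ is so large that \eqref{eq:eta2} gives $\eta\le e^{-s}$. If $s\ge s_0$, the theorem follows from \eqref{eq:final}, \eqref{eq:final2} and \eqref{eq:CE}. Otherwise $R$ is bounded, and the theorem holds after enlarging $C$.

For Theorem~\ref{thm:stable} with $s_0\le s\le R/s_0$, combine \eqref{eq:eta1}, \eqref{eq:final} and the inequality $e^{-R/C}\le s!\,(Cb)^s$. If $s>R/s_0$, then $s^{Cs}b^s\ge(2^{C-1}/s_0)^s\ge2$ for large $C$, and the bound is trivial. Finally, the bound for $s=s_0$ implies the bound for $2\le s<s_0$, with a larger $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both constructions, the model has equal proportions and the true proportions are $(1\pm\eta)/2$. Comparing total masses then gives $D^\sigma_\tau\ge\eta$ for all $\sigma$ and $\tau$.

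(i) Let $d=N^2$ and $r_i=1+i/N$. Index the features by $(i,j)\in\{1,\dots,N\}^2$. In the model, feature $(i,j)$ has success odds $e^{(j-N)/N}/r_i$ in class 1 and $e^{(j-1-N)/N}/r_i$ in class 2. Each feature has a log-likelihood ratio of modulus at most $1/N$, and $W$ equals $S/N$ plus a constant, where $S$ is the number of successes. So $W$ is diffuse with $b\asymp1/N$ under any product distribution. All success probabilities lie in $[1/7,1/2]$, and they differ between the classes by positive amounts of order $1/N$. Hence the variances of $W$ and the difference of its means are of order one. The two means are a Kullback--Leibler divergence and the negative of one, so they have opposite signs and are bounded. Thus Assumption~\ref{ass}-\ref{ass:nondeg} holds.

The two lists of odds have $N(N-1)$ entries in common. So the generating functions of $S$ in the two classes are $G_0G_1$ and $G_0G_2$, with a common factor $G_0$ and
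$$
G_1(x)=\prod_{i=1}^N\frac{x+r_i}{1+r_i},\qquad G_2(x)=\prod_{i=1}^N\frac{x+er_i}{1+er_i}.
$$
At the points $x_j=-1-(j+\frac12)/N$, $0\le j\le N$, the polynomial $G_1$ alternates in sign. The $p$th smallest of the numbers $|x_j+r_i|$ is at least $p/(4N)$. Therefore $|G_1(x_j)|\ge N!/(12N)^N\ge(12e)^{-N}$. On the other hand, $|G_2(x_j)|\le1$. Put $\eta=33^{-N}<(12e)^{-N}$. Then $G_1+\eta G_2$ has $N$ negative roots, so $(G_1+\eta G_2)/(1+\eta)$ is the generating function of a sum of $N$ independent Bernoulli variables.

Define the true distribution by using these variables as the features $(i,N)$ of class 1, keeping all other features, and taking the proportions $(1\pm\eta)/2$. The generating function of $S$ is then
$$
\tfrac12G_0(G_1+\eta G_2)+\tfrac12(1-\eta)G_0G_2=\tfrac12G_0(G_1+G_2),
$$
which is the same as under the model.

(ii) Let $\beta=d^{-1/2}$ and $\omega^2=1-\beta^2$. Take the model with equal proportions and components $\N(\pm(\beta,\dots,\beta),I_d)$. Then $W=2\beta\sum_jX_j$. Put $U=W/2-1$. In class 1, $U=\beta Y+\omega Z$, where $Y=X_1-\beta$ and $Z$ are independent with the standard normal density $\phi$. In class 2, $U$ is distributed as $\beta Y'+\omega Z$, where $Y'\sim\N(-2/\beta,1)$. Let $g_0$ be the density of $Y'$.

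Let $0<\eta<1$, and let $g$ satisfy $\int g=1$ and $\phi+\eta g\ge0$. Modify the model by taking the proportions $(1\pm\eta)/2$ and giving $Y$ the density $(\phi+\eta g)/(1+\eta)$ in class 1. Call the resulting labelled mixture $\nu^{g,\eta}$. If $\phi_\omega$ is the density of $\omega Z$, the marginal density of $U$ changes by
\begin{equation}\label{eq:change}
\frac\eta2\int\phi_\omega(u-\beta y)\,(g-g_0)(y)\,dy .
\end{equation}
Suppose that $\E e^{|Y|/2}$ is bounded by an absolute constant, and that $d$ is large. By Proposition~\ref{prop:ex}(i), the class laws are diffuse with an absolute $a$ and $b=C_3/\sqrt d$, where $C_3\ge1$ is absolute. Their means are $\pm2+O(\beta)$. They contain an independent Gaussian summand of variance $4\omega^2\ge2$, so their variances are at least $2$ and $|\widehat P(t)|\le e^{-t^2}$. Thus $\nu^{g,\eta}$ satisfies all the conditions of Assumptions~\ref{ass}, including smoothness, and so does the model.

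Now take $g=g_0$ and $\eta=e^{-\sqrt d}$. Then $\eta\,\E e^{|Y'|/2}\le\E e^{|Z|/2}$, so the moment condition holds, and \eqref{eq:change} vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} By Cauchy's formula, $\|u\|_1\le2^m\int_{\mathbb T^m}|u(2v)|\,dv$, where $dv$ is the uniform probability measure. For $|z|\le2$, the variance of $\widehat F_n(z)$ is at most $F_\nu(2\operatorname{Re}z)/n\le C/n$. Hence
\begin{equation}\label{eq:emp}
\E\|\widehat F_n-F_\nu\|_1^2\le C/n .
\end{equation}
Choose a sequence in $\mathcal P$ whose transforms are dense, for $\|\cdot\|_1$, among the transforms of elements of $\mathcal P$. Let $\widehat\nu$ be the first term for which $\|\widehat F_n-F_{\widehat\nu}\|_1$ is within $n^{-1/2}$ of the infimum. Then $\E\,\varepsilon(\nu,\widehat\nu)\le C/\sqrt n$.

Both $\nu$ and $\widehat\nu$ have means that are $1/a$ apart. So each mean of one is at distance less than $1/(2a)$ from at most one mean of the other, and some permutation is a matching. Apply Theorem~\ref{thm:stable} with $\widehat\nu$ in place of $\nu^\star$ and with $s=s_n$. Since $b^{s_n}\le1/n$, the upper bound follows.

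\emph{Lower bound.} We use the model and the perturbations $\nu^{g,\eta}$ from the proof of Proposition~\ref{prop:sharp}(ii), with $d=\lceil(C_3/b)^2\rceil$. For $a_0$ large, we have $d\ge28^2$ and $2\ln(1/b)\le\ln d\le3\ln(1/b)$. Put $p=\lfloor\ln n/(3\ln d)\rfloor$. Then
$$
d^{3p}\le n,\qquad p\le s_n\le d,\qquad s_n\le9p+11 .
$$
Let $\ell_j$ be the Legendre polynomials, and define
$$
g(y)=\one_{\{|y|\le1\}}\sum_{j=0}^p\bigl(j+\tfrac12\bigr)\,\E[\ell_j(Y')]\,\ell_j(y).
$$
By orthogonality, $g$ and $g_0$ have the same moments of order $0,\dots,p$. We have $|\ell_j|\le1$ on $[-1,1]$ and $|\ell_j(y)|\le(1+2|y|)^j$ on $\R$. Also $\E|Y'|^p\le(2/\beta+\sqrt p)^p\le(3/\beta)^p$. Hence $\sup|g|\le(p+1)^2(7/\beta)^p\le(28/\beta)^p$.

The moments $M_j=\int(\beta y)^j(g-g_0)(y)\,dy$ vanish for $j\le p$. For $j>p$, they satisfy $|M_j|\le2\cdot28^p+(2+\beta\sqrt j)^j$. Under the model, the density of $U$ is at least $\phi/2\ge\omega\phi_\omega/2$. We also have $\int\phi_\omega(u-x)\phi_\omega(u-x')/\phi_\omega(u)\,du=e^{xx'/\omega^2}$. By \eqref{eq:change}, the chi-square divergence of the perturbed distribution of $U$ from the original one therefore satisfies
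$$
\chi^2\le\eta^2\sum_{j>p}\frac{M_j^2}{\omega^{2j}j!}\le\eta^2\sum_{j>p}\Bigl(\frac{8\cdot28^{2p}2^j+2\cdot32^j}{j!}+2\Bigl(\frac{8e}d\Bigr)^j\Bigr)\le\eta^2\,\frac{C_4^{p+1}}{p!},
$$
where $C_4\ge1$ is absolute. Here we used $\omega^2\ge1/2$, $j^j\le e^jj!$ and $p!\le d^p$.

Choose $\eta=\frac1{10}\bigl(p!/(C_4^{p+1}n)\bigr)^{1/2}$. Then $\eta\le\frac1{10}$ and $\eta\sup|g|\le\frac1{10}(d^{3p}/n)^{1/2}\le\frac1{10}$. Thus $|\eta g|\le\phi/2$, and both labelled mixtures belong to $\mathcal P$. Since $n\chi^2\le1/100$, the probabilities that they give to any event depending on $W_1,\dots,W_n$ differ by at most $1/10$. Their vectors of proportions are at $\ell^1$ distance $\eta$ under either permutation. Le Cam's two-point argument gives $\mathcal R_n\ge\eta/5$. Finally, $s_n\le9p+11$ and Stirling's formula give $(p!/C_4^{p+1})^{1/2}\ge s_n^{s_n/C}/C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
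The proof of \eqref{eq:emp} uses only diffuseness and bounded means, so it applies to $\nu^\star$. By Markov's inequality, $|\widehat\varepsilon_n-\varepsilon(\nu,\nu^\star)|\le C(\alpha n)^{-1/2}$ with probability at least $1-\alpha$. Now apply Theorem~\ref{thm:stable} with $s=s_n$.
\end{proof}

\section{Proofs of technical results}\label{app:tech}

We use the following consequence of Chebyshev's theorem, which states that a monic polynomial of degree $N$ has modulus at least $4^{-N}$ somewhere on any real interval of length one. Let $p_0=\prod_{j\le N}(z-z_j)$. Applying the theorem to $\prod_j(x-|z_j|)$ and to $\prod_j(x-\operatorname{Im}z_j)$ gives $\varrho\in[2,3]$ and $y\in[0,1]$ such that
\begin{equation}\label{eq:cheb}
|p_0|\ge4^{-N}\quad\text{on the circle }|z|=\varrho\text{ and on the line }\operatorname{Im}z=y .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
By restricting to complex lines through the origin, we may assume $m=1$. In this proof, $C$ depends only on $q$. Put $M(r)=\max_l\|T_l\|_r$. We prove by induction on $q$ that, if $h=\sum_{l\le q}p_le^{T_l}$ with polynomials $p_l$ of degree at most $s$, then for all $r>0$
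\begin{equation}\label{eq:two}
\|h\|_{2r}\le e^{C(s+M(Cr))}\|h\|_r .
\end{equation}
By scaling, take $r=1$. For $q=1$, use Bernstein's inequality $\|p_1\|_x\le x^s\|p_1\|_1$, valid for $x\ge1$.

Let $q\ge2$. We may assume $p_q\not\equiv0$, and we put $p=p_q/\|p_q\|_1$. Write $p=\alpha\,p_0\prod_{|z_j|>6}(1-z/z_j)$, where $p_0$ is monic and has the roots of modulus at most $6$. Since $1=\|p\|_1\le7^s|\alpha|$, we have $|p|\ge14^{-s}|p_0|$ on $\{|z|\le3\}$. Hence $56^{-s}\le|p|\le3^s$ on the circle in \eqref{eq:cheb} and on the chord cut out by the line. Put
$$
\tilde h=ph'-(p'+T_q'p)h,\qquad\text{so that}\qquad\Bigl(\frac h{pe^{T_q}}\Bigr)'=\frac{\tilde h}{p^2e^{T_q}} .
$$
Integrate from the point $iy$ along the chord and then along the circle. The maximum principle gives
$$
\|h\|_2\le e^{C(s+M(3))}\bigl(\|h\|_1+\|\tilde h\|_3\bigr).
$$
The function $\tilde h$ has the same form as $h$, with $q-1$ terms and degrees at most $3s$. Three applications of the induction hypothesis give $\|\tilde h\|_4\le e^{C(s+M(C))}\|\tilde h\|_{1/2}$. Cauchy's estimates give $\|\tilde h\|_{1/2}\le(4+2M(1))\|h\|_1$. This proves \eqref{eq:two}.

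To obtain the lemma, apply \eqref{eq:two} at the radii $r/2,r/4,\dots$ until the radius is at most $\rho$. This takes at most $\log_2(2r/\rho)$ steps, and $\sum_{j\ge1}M(Cr2^{-j})\le M(Cr)$ by Schwarz's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:borel}]
In this proof, $C$ and $C_0$ are absolute constants, and we require $A(q)\ge25$.

\emph{A factorization.} Let $h$ satisfy $\|h\|_1=1$ and $\|h\|_{25}\le e^L$. Choose $|z_0|\le1$ with $|h(z_0)|=1$. Let $p_h$ be the monic polynomial whose roots are the zeros of $h$ in $\{|z-z_0|\le12\}$. Jensen's formula on $\{|z-z_0|\le24\}$ bounds its degree $N$ by $L/\ln2\le2L$. On the boundary of that disc, $|p_h|\ge12^N$, so $|h/p_h|\le e^L12^{-N}$ inside it. At $z_0$, we have $|h/p_h|\ge12^{-N}$. Hence $h=\alpha p_he^u$ on $\{|z-z_0|\le12\}$, with $|\alpha|\ge12^{-N}$, $u(z_0)=0$ and $\operatorname{Re}u\le L$. The Borel--Carath\'eodory inequality gives $\|u\|_5\le2L$.

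\emph{Two terms.} Let $g$ and $h$ be two such functions. Let $\lambda$ be holomorphic on $\{|z|\le25\}$, with $\lambda(0)=0$ and $\|\lambda\|_1\ge12L$. We claim that $\Omega=gh'-g'h+\lambda'gh$ satisfies
\begin{equation}\label{eq:wronski}
\|\Omega\|_3\ge e^{-C_0L}\|\lambda\|_1 .
\end{equation}
By \eqref{eq:cheb} applied to $p_gp_h$, there is $\varrho\in[2,3]$ such that $|gh|\ge e^{-CL}$ on $|z|=\varrho$. On this circle,
$$
\lambda'=\frac\Omega{gh}-\frac{h'}h+\frac{g'}g .
$$
Let $|w|\le1$, and let $z_j$ be the roots of $p_h$. The residue theorem gives
$$
\frac1{2\pi i}\oint_{|z|=\varrho}\frac{h'(z)}{h(z)}\frac{dz}{z-w}=u'(w)+\sum_{|z_j|>\varrho}\frac1{w-z_j},
$$
because each root inside the circle contributes zero. The right side has modulus at most $3L$, and the same holds for $g$. Cauchy's formula for $\lambda'$ therefore yields $\|\lambda\|_1\le\|\lambda'\|_1\le2e^{CL}\|\Omega\|_3+6L$. This proves \eqref{eq:wronski}. We may assume $C_0\ge4$.

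\emph{Induction on $q$.} The statement for one value of $A$ implies it for all larger values. If $h_1\equiv0$, there is nothing to prove. For $q=1$, take $A(1)=25$. By Hadamard's three circles theorem, $\ln\|h_1\|_r$ is convex in $\ln r$. By (a), its slope on $r\le1$ is at most $L$. Hence $\|h_1\|_r\ge r^L\|h_1\|_1$.

Let $q\ge2$. Put $A'=A(q-1)$ and $A=A(q)=25+10C_0A'$, and let $f=\sum_kh_ke^{\lambda_k}$. If some $h_k$ vanishes identically, the induction hypothesis applies directly. Otherwise, put $g=h_q/\|h_q\|_1$ and
$$
\tilde f=gf'-(g'+\lambda_q'g)f=\sum_{k<q}\tilde h_ke^{\lambda_k},\qquad\tilde h_k=gh_k'-g'h_k+(\lambda_k-\lambda_q)'gh_k .
$$
Let $S_k=\|\lambda_k-\lambda_q\|_1\|h_k\|_1$. Inequality \eqref{eq:wronski} gives the first of the following bounds, and Cauchy's estimates with (a) give the second:
$$
\|\tilde h_k\|_3\ge e^{-C_0L}S_k,\qquad\|\tilde h_k\|_{A-1}\le(2e^{2L}+e^{3L})S_k\le e^{C_0L}S_k .
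$$
We have $3A'\le A-1$ and $2C_0A'\le A$. So the functions $\tilde h_k(3z)$ and $\lambda_k(3z)$, for $k<q$, satisfy (a) and (b) with $A'$ and $2C_0L$ in place of $A$ and $L$. The induction hypothesis at radius $r/6$ gives
$$
\|\tilde f\|_{r/2}\ge(r/12)^{2C_0A'L}\|\tilde h_1\|_3\ge(r/12)^{2C_0A'L}e^{-C_0L}\|\lambda_q\|_1\|h_1\|_1 .
$$
On the other hand, Cauchy's estimates give
$$
\|\tilde f\|_{r/2}\le(2/r+2+2\|\lambda_q\|_1)\|f\|_r\le(6/r)\|\lambda_q\|_1\|f\|_r .
$$
Therefore
$$
\|f\|_r\ge\frac r6\Bigl(\frac r{12}\Bigr)^{2C_0A'L}e^{-C_0L}\|h_1\|_1\ge\Bigl(\frac r2\Bigr)^{(3+8C_0A'+2C_0)L}\|h_1\|_1\ge\Bigl(\frac r2\Bigr)^{AL}\|h_1\|_1 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
We have $\|u_i\|_\rho\le\sum_{j\ge0}\rho^j\|u_i^{(j)}\|_1$. So there is $j_i$ such that $p_i=u_i^{(j_i)}$ satisfies $\rho^{j_i}\|p_i\|_1\ge2^{-j_i-1}\|u_i\|_\rho$. If $u_i\equiv0$ or $j_i=0$, every $v$ is suitable for $u_i$, and we discard that index.

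By \citet{mahler}, the sum of the moduli of the coefficients of a polynomial $p$ of degree at most $j$ in each of $m$ variables is at most $2^{mj}\exp\int_{\mathbb T^m}\ln|p(v)|\,dv$. Hence each nonnegative function $j_i^{-1}\ln(\|p_i\|_1/|p_i(v)|)$ has mean at most $m\ln2$ on $\mathbb T^m$. At some point $v$, their sum is at most $mq\ln2$. At this point, $|p_i(v)|\ge2^{-mqj_i}\|p_i\|_1$ for all $i$. Cauchy's inequality in $\zeta$ then gives
$$
\sup_{|\zeta|\le1}|u_i(\kappa\rho\zeta v)|\ge(\kappa\rho)^{j_i}|p_i(v)|\ge\tfrac12\|u_i\|_\rho .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Let $\bar\xi_j=\xi_j-\E\xi_j$, and suppose $\theta=B|z|/\sqrt d\le1/2$. Then
$$
|\E e^{z\cdot\bar\xi_j/\sqrt d}-1|\le\sum_{p\ge2}\frac{\theta^p}{p!}\,\E\bigl(\|\bar\xi_j\|_{\ell^1}/B\bigr)^p\le\theta^2\le\tfrac14 .
$$
So each factor of the centred Laplace transform has a holomorphic logarithm of modulus at most $2\theta^2$. The sum of these logarithms has modulus at most $2B^2|z|^2$.

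(ii) We use the following bound of \citet[Chapter~9]{fmn}. If $d$ real variables are bounded by $B$ and have a dependency graph with degrees at most $J$, then the $r$th cumulant of their sum has modulus at most $2^{r-1}r^{r-2}d(J+1)^{r-1}B^r$. Since $r^r\le e^rr!$, this gives $|\Lambda^{(r)}(x)|\le d(b/4)^r$ for $r\ge2$ and real $x$ with $|x|\le1$.

Let $z=x+iy$ with $|z|\le1$. Then $|x\cos\theta+y\sin\theta|\le1$ for all real $\theta$, and $2^{-r}\Lambda^{(r)}(z)$ is a Fourier coefficient of $\theta\mapsto\Lambda^{(r)}(x\cos\theta+y\sin\theta)$. Hence $\|\Lambda^{(r)}\|_1\le d(b/2)^r$. The cumulant series converges for $|z|<2/b$, and its exponential is the Laplace transform by analytic continuation. For $|z|\le1/b$, its terms of degree at least two sum to at most $db^2|z|^2/2=a|z|^2$ in modulus.

(iii) Here $C$ depends on $B$ and $m$. Let $\upsilon$ be the characteristic function of a group sum. We have $|\upsilon(t)|\le1/2$ for $|t|\ge t_0=(2B)^B$. Iterating the inequality $1-|\upsilon(2t)|^2\le4(1-|\upsilon(t)|^2)$ gives $1-|\upsilon(t)|^2\ge3|t|^2/(16t_0^2)$ for $|t|\le t_0$. Together with the assumed decay, these bounds give $|\upsilon(t)|\le(1+|t|^2)^{-1/C}$ for all $t$. By independence, $|\widehat P(t)|\le(1+|t|^2/d)^{-2d/C}$. For large $d$, it follows that
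$$
\int_{|t|\ge b^{-1/2}}|\widehat P(t)|\,dt\le\Bigl(1+\frac1{2B\sqrt d}\Bigr)^{-d/C}\int_{\R^m}\Bigl(1+\frac{|t|^2}d\Bigr)^{-d/C}dt\le C'e^{-\sqrt d/C'},
$$
where $C'$ depends only on $B$ and $m$.
\end{proof}

\end{document}
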